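# The Price of Prophecy: Gated State-Space Models Provably Forecast Dynamical Systems with Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a hidden state must be for one fixed sequence model to forecast every analytic dynamical system in context. For multi-step forecasts, we determine the minimal state size up to absolute constants, jointly in the accuracy, horizon, noise level and sampling step. The lower bound holds for every recurrent architecture with a continuous update. It is attained by an explicit, untrained diagonal State Space Model (SSM) with periodic gates. At horizon $h\ge1$ and accuracy $\varepsilon$, this model has $O(\log(1/\varepsilon))$ states, whereas an ungated SSM needs $\Omega(e^{2h}\log(1/\varepsilon))$ states with any nonlinear readout. For next-state prediction, with noise polynomially related to the accuracy, we prove the opposite: no recurrent architecture improves on an ungated SSM by more than a constant factor.

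## 1 Introduction

A sequence model performs autoregressive in-context learning (ICL) when it continues an unfamiliar sequence with its weights held fixed. Arangath Joseph et al. (2024) proposed a mechanism for this in SSMs. They read an approximate derivative off a HiPPO memory (Gu et al., 2020), and so obtained one set of weights that predicts the next state of any sufficiently smooth system. They left three questions open: what gating adds, as used in Mamba (Gu and Dao, 2023); what nonlinear layers add; and why prediction several steps ahead is unstable.

Related work treats these issues separately. Demanet and Townsend (2019) and Trefethen (2020) quantify the noise sensitivity of analytic extrapolation, with no constraint on memory. Dokuchaev (2020) builds convolutional predictors for signals with exponentially decaying spectrum, and Goffinet et al. (2026) fit multi-step readouts to HiPPO states. François et al. (2025) and Song (2026) bound the state size of time-invariant linear recurrences for copying and for algebraic memory. Gating is known to help with nonlinear functions of the input (Muca Cirone et al., 2024; Cohen-Karlik et al., 2025), and Jelassi et al. (2024) bound the memory that finite-state models need for copying.

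To our knowledge, none of these works identifies the memory that forecasting requires across architectures. It is also unclear from them whether gating should help at all, since an optimal predictor with unlimited memory can be taken to be a linear convolution. We prove the following results.

- An explicit gated SSM forecasts every analytic dynamical system with a state size bounded independently of the horizon. (§3)
- For multi-step forecasts, its state size is optimal up to a constant among all continuous recurrent models. Ungated SSMs are worse by a factor exponential in the horizon. (§3)
- For next-state prediction with polynomially small noise, ungated SSMs are already optimal up to a constant. (§3, §4)

## 2 SSMs and Analytic Signals

Consider a real-analytic vector field of any dimension, a compact invariant set, and a real-analytic observable. By Cauchy's existence theorem and compactness, all observed trajectories on that set extend to a common complex strip $|\operatorname{Im}t|<a$ with a common bound. This includes chaotic attractors. After rescaling time and amplitude, the trajectories belong to

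$$\mathcal U=\{u \text{ holomorphic on } |\operatorname{Im}t|<\pi/4,\ \text{real on }\mathbb R,\ |u|\le1\}.$$

The map $\tanh$ takes this strip conformally onto the unit disc.

Fix a sampling step $\Delta$, a horizon of $H\ge1$ steps, and a noise level $\delta\in[0,1)$. Put $h=H\Delta$. An input $(v_k)_{k\ge0}$ is *admissible* for $u$ if $|v_k-u(k\Delta)|\le\delta$ for all $k$. We compare three classes of models with state $x_k\in\mathbb R^N$, $N\ge1$.

- A **recurrent model** has $x_{k+1}=F_k(x_k,v_k)$ and $y_k=G_k(x_k,v_k)$, with $x_0$ fixed, $F_k$ continuous and $G_k$ arbitrary. This covers LSTMs, Mamba and deep stacks of them, with $N$ the total state size.
- A **gated SSM** has $x_{k+1}=\mathbf A_kx_k+\mathbf B_kv_k$ and $y_k=\mathbf C_kx_k$. The coefficients are periodic in $k$, and $\mathbf A_k$ is diagonal with entries in $[0,1]$.
- An **ungated SSM** has $x_0=0$ and $x_{k+1}=\mathbf Ax_k+\mathbf Bv_k$, where $\mathbf A$ has spectral radius less than one. Its readout $G_k(x_k,v_k)$ is arbitrary.

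A model is *accurate* if there is a $k_0$ such that

$$|y_k-u(k\Delta+h)|\le\varepsilon$$

for all $k\ge k_0$, all $u\in\mathcal U$ and all admissible inputs. The weights may depend on $\varepsilon,\delta,\Delta,H$, but not on $u$. Write $N_{\rm rec}$, $N_{\rm gated}$ and $N_{\rm ungated}$ for the least state size of an accurate model in each class.

Our results are expressed through the integer

$$n=\min\Big\{p\ge1:\ \prod_{j=0}^{p-1}\tanh(h+j\Delta)\le\varepsilon\Big\}.$$

As we recall in §4, this is the number of exact samples that a single forecast must consult. We abbreviate

$$E=\log\frac1\varepsilon,\qquad K=\log\frac1\delta\in(0,\infty],\qquad J=\log\frac1{n\Delta}.$$

The letters $c,C$, and the constants implicit in $\asymp$, are absolute and positive. For a sufficiently small absolute constant $c_0$, we assume

$$\varepsilon\le c_0,\qquad e^{2h}E\le c_0\min\{K,1/\Delta\}.\tag{A}$$

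Up to the value of the constant, the second condition only says that forecasting is possible.

**Proposition 1 (Feasibility).** *Let $\Delta\le1$. If any causal predictor is accurate, even with unlimited memory, then $e^{2h}E\le C\min\{K,1/\Delta\}$.*

This is a version of the known exponential loss of digits along a strip (Trefethen, 2020). The proof is in Appendix A.

## 3 Forecasting Dynamical Systems with Gated SSMs

We proceed in three steps. **(1)** We construct a gated SSM and bound its error. **(2)** We derive two obstructions that apply to every recurrent model. **(3)** We match these bounds and compare them with ungated SSMs.

**(1)** We start from a classical recovery formula for bounded analytic functions (Osipenko, 1976; Micchelli and Rivlin, 1977). A proof is included in Appendix A.

**Lemma 2 (Interpolation).** *Let $0<m\le1$ and $\tau_j=\tau_0+jm/p$ for $0\le j<p$. Define*

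$$b_j(t)=\prod_{i\ne j}\tanh(t-\tau_i),\qquad w_j(t)=\operatorname{sech}^2(t-\tau_j)\frac{b_j(t)}{b_j(\tau_j)}.$$

*For every $u\in\mathcal U$ and real $t$,*

$$\Big|u(t)-\sum_jw_j(t)u(\tau_j)\Big|\le\prod_j|\tanh(t-\tau_j)|,\qquad \sum_j\frac1{|b_j(\tau_j)|}\le\Big(\frac8m\Big)^{p-1}.$$

A distant forecast needs many samples, but one state can accumulate their weighted sum if the target time stays fixed. Moreover, a few forecasts determine all nearby ones. We therefore accumulate a few forecasts during one block of steps and interpolate between them during the next. Computing at a low rate and then interpolating is a standard idea in multirate filtering (Crochiere and Rabiner, 1983).

Choose positive integers $p,q,d$, and set $L=pq$ and $m=L\Delta\le1$. Let $w_j$ be the weights of Lemma 2 for the $p$ nodes $\tau_j=jq\Delta$. Let $\widetilde w_r$ be the weights for the $d$ nodes

$$t_r=m+h+rm/d,\qquad 0\le r<d.$$

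The state consists of two banks of $d$ coordinates. At step $k=\beta L+i$, with $0\le i<L$, bank $\beta\bmod2$ writes and the other bank holds. The coefficients for coordinate $r$ are as follows.

| | $\mathbf A_k$ | $\mathbf B_k$ | $\mathbf C_k$ |
|---|---|---|---|
| writing bank | $0$ if $i=0$, otherwise $1$ | $w_{i/q}(t_r)$ if $q$ divides $i$, otherwise $0$ | $0$ |
| holding bank | $1$ | $0$ | $\widetilde w_r(m+h+i\Delta)$ |

**Proposition 3 (Construction of $\mathbf A_k$, $\mathbf B_k$ and $\mathbf C_k$).** *This gated SSM has $2d$ states. For every $k\ge L$, every $u\in\mathcal U$ and every admissible input,*

$$|y_k-u(k\Delta+h)|\le m^d+8^{d-1}\Big[\tanh^p(h+2m)+\delta(8/m)^{p-1}\Big].$$

*Proof.* Measure time and steps from the beginning of the previous block. Coordinate $r$ of the holding bank equals $\sum_jw_j(t_r)v_{jq}$. We have $0<t_r-\tau_j\le h+2m$ and $\sum_j|w_j(t_r)|\le(8/m)^{p-1}$. By Lemma 2, this coordinate differs from $u(t_r)$ by at most the bracketed quantity.

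The current target $t=m+h+i\Delta$ lies within $m$ of every $t_r$. A second application of Lemma 2 gives interpolation error at most $m^d$, and $\sum_r|\widetilde w_r(t)|\le m^{d-1}(8/m)^{d-1}=8^{d-1}$. ∎

**(2)** For the lower bounds, we relabel steps so that $k_0$ becomes step $0$. This is allowed because $\mathcal U$ is translation invariant. Earlier inputs affect later outputs only through the state at step $0$.

The first obstruction comes from signals that are invisible for a while, although their future values are large. During that time, every forecast must come from memory. The topological step follows the method of continuous widths (DeVore et al., 1989).

**Proposition 4 (Silent Window).** *Let $1\le p\le L$ and $m=L\Delta\le\min\{1,h/2\}$. Suppose that $L=p$ or $m^p\le\delta$. Every accurate recurrent model with $N<L$ satisfies*

$$\varepsilon\ge\tanh^p(h-m)\,(m/16)^N.$$

*Proof.* Let $b(t)=\prod_{j<p}\tanh(t-j\Delta)$. Under either hypothesis, $|b(k\Delta)|\le\delta$ for $0\le k<L$.

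Put $q=\lfloor L/(N+1)\rfloor$ and $t_r=h+rq\Delta$ for $0\le r\le N$. These nodes have the form in Lemma 2, with length $(N+1)q\Delta\in[m/2,m]$. For $\theta\in\mathbb R^{N+1}$ with $\|\theta\|_1=1$, define

$$u_\theta=b\sum_r\theta_r\beta_r\in\mathcal U,\qquad \beta_r(t)=\prod_{i\ne r}\tanh(t-t_i).$$

Feed the model exact samples of $u_\theta$ before step $0$. The resulting state in $\mathbb R^N$ is continuous in $\theta$. By the Borsuk–Ulam theorem, some pair $\theta,-\theta$ gives the same state.

Continue both inputs with $L$ zeros. This is admissible for both $u_\theta$ and $-u_\theta$, and the outputs at these steps coincide. Accuracy at step $rq$ forces $|u_\theta(t_r)|\le\varepsilon$. Hence

$$\tanh^p(h-m)\,|\theta_r|\le\frac{\varepsilon}{|\beta_r(t_r)|}.$$

Sum over $r$ and apply Lemma 2. ∎

A short horizon leaves no room for a long silent window. We then use a volume argument based on the Gaussian waist inequality (Gromov, 2003; Klartag, 2017, Theorem 1.1):

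> If $1\le N\le M$ and $f:\mathbb R^M\to\mathbb R^N$ is continuous, then some fiber $Z$ of $f$ satisfies $\gamma_M(Z+rB^M)\ge\gamma_N(rB^N)$ for all $r>0$.

Here $\gamma_M$ is standard Gaussian measure and $B^M$ is the closed Euclidean unit ball.

**Proposition 5 (State and Precision).** *Let $0<\delta\le1/2$ and $2L\Delta\le1$. For any $H\ge1$, every accurate recurrent model with $N<L$ satisfies*

$$\Big(\frac{\delta}{2\sqrt N}\Big)^N\le\eta^L,\qquad\text{where }\ \eta=4L\varepsilon\Big(\frac2{L\Delta}\Big)^{2L}.$$

*Proof.* List the distinct points of $\{k\Delta,\ k\Delta+h:0\le k<L\}$ as $s_0<\dots<s_{M-1}$. Then $L<M\le2L$. For $\theta\in(0,1)^M$, put

$$u_\theta=\frac1M\sum_j\theta_j\beta_j\in\mathcal U,\qquad \beta_j(t)=\prod_{i<j}\tanh(t-s_i).$$

The value $u_\theta(s_j)$ depends only on $\theta_0,\dots,\theta_j$. By inequality (1) in Appendix A,

$$\beta_j(s_j)\ge\prod_{i=1}^{2L}\tanh(i\Delta)\ge(L\Delta/2)^{2L}.$$

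Let $f(\theta)$ be the state at step $0$ after exact samples of $u_\theta$. Let $\Phi:\mathbb R^M\to(0,1)^M$ apply the Gaussian distribution function to each coordinate. It is $\tfrac12$-Lipschitz and sends $\gamma_M$ to Lebesgue measure. Apply the waist inequality to $f\circ\Phi$, obtaining a fiber $Z$ over a state $x^*$. The $\sigma$-compact set $\Omega=\Phi(Z+2\delta B^M)$ has

$$\operatorname{vol}\Omega\ge\gamma_N(2\delta B^N)\ge\big(\delta/(2\sqrt N)\big)^N,$$

where the last step inscribes a cube in the ball.

For each $\theta\in\Omega$, there is a $\theta'$ with $f(\theta')=x^*$ and $\|\theta-\theta'\|_\infty\le\delta$. Feed the model samples of $u_{\theta'}$ before step $0$, and samples of $u_\theta$ from then on. This input is admissible for $u_\theta$. Thus the model, started from the single state $x^*$, forecasts $u_\theta$ accurately for every $\theta\in\Omega$.

Now let $s_j=k\Delta+h$ with $0\le k<L$. The output at step $k$ depends only on $\theta_0,\dots,\theta_{j-1}$. Two points of $\Omega$ that agree in these coordinates can therefore differ in coordinate $j$ by at most $2\varepsilon M/\beta_j(s_j)\le\eta$. There are $L$ such indices $j$. Fubini's theorem, applied to the successive coordinate projections of $\Omega$, gives $\operatorname{vol}\Omega\le\eta^L$. ∎

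**(3)** Choosing the parameters in these propositions, and adding a transfer-function argument for ungated models, gives the main result. The proof is in Appendix B.

**Theorem 6 (Optimal State Size).** *Assume (A).*

*(i) If $H\ge n$, then*

$$N_{\rm rec}\asymp N_{\rm gated}\asymp 1+n\,\frac{\log(1/\varepsilon)}{\log(1/\delta)}+\frac{\log(1/\varepsilon)}{\log(1/(n\Delta))},\qquad N_{\rm ungated}\ge cn.$$

*(ii) If $H<n$, then*

$$cn\,\frac{\log(1/\varepsilon)}{\log(1/\delta)}\le N_{\rm rec}\le N_{\rm gated}\le Cn,\qquad N_{\rm ungated}\asymp n.$$

**Corollary 7 (Exponential Separation).** *Assume (A) and $h\ge1$. Then*

$$N_{\rm gated}\le C\log(1/\varepsilon),\qquad N_{\rm ungated}\ge c\,e^{2h}\log(1/\varepsilon).$$

*If also $\delta\le\varepsilon^n$ and $n\Delta\le\varepsilon$, then $N_{\rm gated}\le C$.*

In the original time units, the factor $e^{2h}$ is $e^{\pi h/(2a)}$.

## 4 Consequences

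**Next-State Prediction.** Let $H=1$, the task of Arangath Joseph et al. (2024). Assume (A) and $\delta\ge\varepsilon^\kappa$ for a fixed $\kappa$. Theorem 6 shows that all three state sizes are of order $n$, with constants depending only on $\kappa$. Gating, depth and nonlinearity then save at most a constant factor.

**Rollouts and Nonlinear Readouts.** Feeding a model its own predictions for $H$ steps produces a function of $(x_k,v_k)$. A rollout is therefore one of the readouts $G_k$ that we allow. By Corollary 7, an ungated SSM with $N$ states cannot be accurate at a horizon $h\ge1$ satisfying (A) if $h>\frac12\log(N/E)+C$. No training of its matrices and no layer applied to its state removes this limit. Separately, Proposition 1 shows that every method needs exponentially many input digits at long horizons.

**Comparison with Stored Tokens.** By Lemma 2, the last $n$ exact samples suffice for one forecast. Fewer never suffice. Indeed, if a predictor consults only times $s_1,\dots,s_p\le0$ on the zero input, with $p<n$, it cannot distinguish the two signals $\pm\prod_j\tanh(t-s_j)$. Their values at $h$ exceed $\varepsilon$ in modulus. For $h\ge1$, a model that only reads a window of raw tokens thus needs $\Omega(e^{2h}E)$ of them.

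**Generating the Gates.** Our gates depend only on position. They can be computed from $(\cos(\pi k/L),\sin(\pi k/L))$, which a preceding rotation layer produces with two states. The construction is then a time-homogeneous two-layer model with $2d+2$ states.

No long table of weights is needed if signed, unrestricted gates are allowed. At the $j$th sampled step of a block, update

$$\xi_r\leftarrow-\frac{\tanh\tau_j}{\tanh(m-\tau_j)}\,\xi_r+\frac{2v_{jq}}{\sinh 2(t_r-\tau_j)}.$$

The gate vanishes for $j=0$ and equals $b_j(\tau_j)/b_{j-1}(\tau_{j-1})$ for $j\ge1$. So at the end of the block, $\xi_r$ is a fixed nonzero multiple of $\sum_jw_j(t_r)v_{jq}$. This version is specified by $O(d)$ numbers.

**Learning from a Long Context.** For $\delta>0$, the lower bounds on $N_{\rm rec}$ persist when accuracy is required only for periodic signals of one known, sufficiently long period (Appendix C). They therefore apply even after the model has seen the entire orbit arbitrarily many times.

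## 5 Conclusions

We determined the state size needed for multi-step in-context forecasting of analytic dynamical systems. A diagonal SSM with positional gates is optimal up to constants among continuous recurrent models, and it is exponentially smaller than any ungated SSM. For next-state prediction with polynomially small noise, the gap disappears.

One regime remains open. When $H<n$ and $\log(1/\delta)$ is much larger than $\log(1/\varepsilon)$, our bounds on $N_{\rm rec}$ do not match. Our results also concern worst-case signals and noise. A known low-dimensional system, or an average-case loss, may need less memory. Finally, the construction uses a clock, and we do not know whether Mamba attains the same bounds without a positional signal.

## Appendix A. Auxiliary Estimates

Since $\tanh x\ge3x/4$ on $[0,1]$, we have

$$\prod_{i=1}^j\tanh(i\sigma)\ge(3\sigma/4)^jj!\ge(j\sigma/4)^j\qquad\text{when }j\sigma\le1.\tag{1}$$

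Define the decreasing function

$$\lambda(t)=\log\coth t=2\sum_{i\text{ odd}}\frac{e^{-2it}}i,\qquad t>0,$$

where $i$ runs over the positive odd integers. It satisfies $\lambda(t)\ge\max\{2e^{-2t},\log(1/t)\}$. It also satisfies

$$\lambda(t+\min\{t,1\})\ge c_*\lambda(t)\tag{2}$$

for an absolute $c_*\in(0,1)$. Indeed, the ratio of the two values of $\lambda$ is positive and continuous, with limits $1$ at zero and $e^{-2}$ at infinity.

### A.1 Proof of Proposition 1

Place the current step at time $0$. If the zero input is admissible for $u$ up to this step, it is also admissible for $-u$. Accuracy then implies $|u(h)|\le\varepsilon$.

For $\delta>0$, take $u(t)=\exp(-Ke^{-2t})$. It belongs to $\mathcal U$ and is at most $\delta$ for $t\le0$. Thus $E\le Ke^{-2h}$.

Next take $u(t)=\prod_j\tanh(t+j\Delta)$, with one factor for each observed sample. Then

$$E\le\sum_{j\ge0}\lambda(h+j\Delta)\le\frac1\Delta\int_{h-\Delta}^\infty\lambda(t)\,dt\le\frac{\pi^2}{8\Delta}e^{-2(h-\Delta)}.\qquad∎$$

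### A.2 Proof of Lemma 2

Let $b(t)=\prod_j\tanh(t-\tau_j)$. By continuity, assume that $t$ is not a node. The function

$$s\longmapsto\frac{b(t)}{b(s)}\,\frac{2u(s)}{\sinh2(s-t)}$$

has residue $u(t)$ at $t$, residue $-w_j(t)u(\tau_j)$ at $\tau_j$, and no other poles in the strip. Integrate over two horizontal lines tending to the boundary. On the boundary, $|b(s)|=1$ and $|\sinh2(s-t)|=\cosh2(\operatorname{Re}s-t)$. The sum of the residues therefore has modulus at most

$$\frac{|b(t)|}{2\pi}\cdot2\int_{\mathbb R}\frac{2\,dx}{\cosh2x}=|b(t)|.$$

By (1), $|b_j(\tau_j)|\ge(3m/(4p))^{p-1}j!(p-1-j)!$. Consequently,

$$\sum_j\frac1{|b_j(\tau_j)|}\le\Big(\frac8{3m}\Big)^{p-1}\frac{p^{p-1}}{(p-1)!}\le\Big(\frac{8e}{3m}\Big)^{p-1}\le\Big(\frac8m\Big)^{p-1}.\qquad∎$$

### A.3 Relations between the Parameters

Put $\ell=\min\{K/n,J\}$. The expression in Theorem 6(i) is of order $1+E/\ell$. Also put $C_*=2/c_*^2$. All constants below are fixed before $c_0$ is taken sufficiently small.

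**Lemma 8.** *Under (A), the following hold.*

*(a) $n\le2e^{2h}E$. Hence $n\Delta\le2c_0$, $K\ge\max\{E/c_0,\ n/(2c_0)\}$, and $\ell\ge\log(1/(2c_0))$.*

*(b) $E/n\le\lambda(h)$ and $E/n\le2\ell$.*

*(c) If $H\ge n\ge2$, then $\lambda(h-m)\le C_*E/n$ for $0\le m\le\min\{1,h/2\}$.*

*(d) If $H<n$, then $J\le4E/n$ and $n\le3E$.*

*Proof.* (a) Let $p=\lceil e^{2h}E\rceil$. Then $p\Delta\le2c_0$, so $\lambda(h+j\Delta)\ge2e^{-2h-4c_0}\ge e^{-2h}$ for $j<p$. Thus $n\le p$.

(b) The definition of $n$ gives $E\le n\lambda(h)$. Since $h\ge\Delta$, inequality (1) gives $\varepsilon\ge(n\Delta/4)^n$. Hence $E/n\le J+\log4\le2J$. Also $E\le K$.

(c) For $n\ge2$, minimality of $n$ gives $(n-1)\lambda(h+n\Delta)\le E$, so $\lambda(h+n\Delta)\le2E/n$. If $H\ge n$, then $n\Delta\le\min\{h,1\}$. Apply (2) at $h$ and at $h-m$.

(d) Here $n\ge2$ and $h<n\Delta$. Thus $2E/n\ge\lambda(2n\Delta)\ge J-\log2\ge J/2$. Finally, (a) gives $n\le2e^{4c_0}E\le3E$. ∎

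## Appendix B. Proofs of Theorem 6 and Corollary 7

### B.1 Upper Bounds

Let $C_1\ge\max\{12,3/c_*\}$ be a fixed integer, and put $p=C_1n$. Choose the least positive integer $q$ such that $m=pq\Delta\ge\delta^{1/(2p)}$. Then

$$m\le\max\{p\Delta,\ 2\delta^{1/(2p)}\}.$$

By Lemma 8(a), for small $c_0$ we have $m\le1/64$ and $\log(1/m)\ge\ell/(4C_1)$.

We claim that $p\lambda(h+2m)\ge3E$. If $2m\le h$, this follows from (2) and Lemma 8(b). Otherwise, Lemma 8(a,b) gives

$$p\lambda(h+2m)\ge p\log\frac1{4m}\ge\min\Big\{p\big(J-\log(4C_1)\big),\ \frac K2-p\log8\Big\}\ge\min\Big\{\frac{pJ}2,\frac K4\Big\}\ge3E.$$

The noise term in Proposition 3 satisfies $\delta(8/m)^{p-1}\le\delta^{1/2}8^p\le\varepsilon^3$.

Take $d=\lceil2E/\log(1/m)\rceil$. Then $m^d\le\varepsilon^2$ and $8^{d-1}\le1/\varepsilon$. The total error is at most $3\varepsilon^2\le\varepsilon$. Thus, for every $H$,

$$N_{\rm rec}\le N_{\rm gated}\le2d\le C(1+E/\ell)\le3Cn.$$

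If $H<n$, apply Lemma 2 instead to the last $p=12n$ samples, with $m=p\Delta$. Each lies within $2m$ of the target. The error is at most $(2m)^p+16^p\delta\le\varepsilon$, by Lemma 8(a,b). A shift register implements this predictor, so $N_{\rm ungated}\le12n$.

### B.2 Lower Bounds for Recurrent Models

Every claimed lower bound is at most a constant times $n$. Since $N\ge1$, we may assume here and in B.3 that $n$ exceeds a fixed absolute constant.

*Case $H\ge n$.* Set

$$p=\lfloor n/(2C_*)\rfloor,\qquad L=\max\{p,\lfloor\delta^{1/p}/\Delta\rfloor\},\qquad m=L\Delta.$$

Then $n/(4C_*)\le p\le n/2$, and either $L=p$ or $m^p\le\delta$.

We check that $m\le\min\{1,h/2\}$. This bound holds for $p\Delta$. By Lemma 8(a,c),

$$K/n\ge E/(c_0n)\ge\lambda(h)\ge\log(1/h).$$

Also $K/n\ge\log2$. Therefore $\delta^{1/p}\le e^{-2K/n}\le\min\{1,h/2\}$, as required.

If $N\ge L$, then $N\ge n/(4C_*)\ge cE/\ell$. Otherwise, Proposition 4 and Lemma 8(c) give

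$$N\log(16/m)\ge E-p\lambda(h-m)\ge E/2.$$

Since $m\ge\max\{p\Delta,\delta^{1/p}/2\}$, we have $\log(16/m)\le C\ell$. Hence $N\ge cE/\ell$ in both cases.

*Case $H<n$.* The claim is trivial if $\delta=0$. Otherwise take $L=\lfloor n/64\rfloor\ge n/128$. By Lemma 8(a,d),

$$2L\log\frac2{L\Delta}\le\frac n{32}(J+\log256)\le\frac{nJ}{16}\le\frac E4,\qquad 8L\le E\le e^{E/4}.$$

Thus $\eta\le\frac12e^{-E/2}$ in Proposition 5. If $N<L$, then $\log(2\sqrt N/\delta)\le2K$, so that proposition gives $N\ge LE/(4K)$. The same bound holds if $N\ge L$, because $E\le K$. Hence $N\ge cnE/K$.

### B.3 Lower Bound for Ungated SSMs

This argument uses only exact samples.

**Reduction to a linear readout.** We use Smolyak's argument from optimal recovery (see Micchelli and Rivlin, 1977). Let $\mathcal X$ be the real normed space with unit ball $\mathcal U$. Define

$$I_k(u)=\Big(\sum_{j=1}^k\mathbf A^{j-1}\mathbf Bu(-j\Delta),\ u(0)\Big),\qquad I=\lim_{k\to\infty}I_k.$$

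If $k\ge k_0$ and $I_k(u)=0$, the model cannot distinguish $u$ from $-u$. Hence $|u(h)|\le\varepsilon\|u\|$.

The same inequality holds on $\ker I$. To see this, let $V$ be the span of the vectors $\mathbf A^j\mathbf B$. All the maps take values in $V\times\mathbb R$. If $(\mathbf C,\mathbf D)$ annihilates the range of $I$, testing on sinusoids gives $\mathbf D+\mathbf C(z-\mathbf A)^{-1}\mathbf B=0$ on the unit circle. So $\mathbf D=0$ and $\mathbf C$ annihilates $V$, which shows that $I$ is onto $V\times\mathbb R$.

Choose a finite-dimensional subspace on which $I$ is bijective. On this subspace, $I_k$ is invertible for large $k$, with bounded inverses. Every $u\in\ker I$ can therefore be corrected by a vector tending to zero so as to lie in $\ker I_k$. Passing to the limit proves the claim.

By Hahn–Banach, there is a row vector $(\mathbf C,\mathbf D)$ such that $|u(h)-(\mathbf C,\mathbf D)I(u)|\le\varepsilon\|u\|$ on all of $\mathcal X$. Set $R(z)=\mathbf D+\mathbf C(z-\mathbf A)^{-1}\mathbf B$ and $f(z)=z^{-H}R(z)$. Testing on $\cos(\omega t+\phi)$ for all phases $\phi$ gives

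$$|f(e^{i\omega\Delta})-1|\le\varepsilon e^{\pi|\omega|/4}\qquad(\omega\in\mathbb R).\tag{3}$$

**Cancelling the target.** Put $\alpha=E\Delta/\pi$ and

$$g(z)=z^H\big(f(z)-f(e^{i\alpha}z)\big)=R(z)-e^{-i\alpha H}R(e^{i\alpha}z).$$

This rational function has at most $2N$ poles, all in the open unit disc. By (3),

$$|g(e^{i\omega\Delta})|\le2\varepsilon^{3/4}e^{\pi|\omega|/4}.$$

Apply Cauchy's theorem to $f(z)/z$ on the sector $|z|\ge1$, $0\le\arg z\le\alpha$. The function $f$ vanishes at infinity, and $|f-1|\le1/2$ on the inner arc. Therefore

$$\int_1^\infty|g(\rho)|\rho^{-H}\,\frac{d\rho}\rho\ge\Big|\int_0^\alpha f(e^{i\phi})\,d\phi\Big|\ge\frac{E\Delta}{2\pi}.\tag{4}$$

**A growth bound.** We next prove a weighted estimate of Bernstein–Walsh type. Substitute $s=\frac2\Delta\frac{z-1}{z+1}$. The poles move to $\operatorname{Re}s<0$. At $s=iy$ we have $z=e^{i\omega\Delta}$ with $|\omega|\le|y|$, so $|g|\le2\varepsilon^{3/4}e^{\pi|y|/4}$. A point $\rho>1$ maps to a point $t$ with

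$$0<t\le\min\{2,\log\rho\}/\Delta.$$

For every $Y>0$, we claim that

$$\log|g(\rho)|\le\log(2\varepsilon^{3/4})+2N\operatorname{arsinh}\frac tY+\frac t2\operatorname{arsinh}\frac Yt.\tag{5}$$

The map $s=\frac Y2(\zeta^{-1}-\zeta)$ takes the unit disc onto the complement of $[-iY,iY]$ in the sphere. The point $t$ corresponds to $\xi=e^{-\operatorname{arsinh}(t/Y)}$, and every pole corresponds to a point $\zeta_0$ with $\operatorname{Re}\zeta_0<0$. Its Blaschke factor has modulus at least $\xi$ at $\xi$, because

$$|\xi-\zeta_0|^2-\xi^2|1-\overline{\zeta_0}\xi|^2=(1-\xi^4)|\zeta_0|^2-2\xi(1-\xi^2)\operatorname{Re}\zeta_0\ge0.$$

Multiply $g$ by these factors and apply the Poisson bound to the logarithm of its modulus. The factors contribute at most $2N\log(1/\xi)$. The boundary weight contributes

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\xi^2}{1-2\xi\cos\phi+\xi^2}\,\frac{\pi Y}4|\sin\phi|\,d\phi=\frac t2\log\frac{1+\xi}{1-\xi}=\frac t2\operatorname{arsinh}\frac Yt.$$

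This proves (5).

*Case $H\ge n$.* Take $Y=4N$, $m=\frac12\min\{h,1\}$ and $h'=h-m$. The function $\psi(\tau)=\operatorname{arsinh}\tau+\tau\operatorname{arsinh}(1/\tau)$ has derivative $\operatorname{arsinh}(1/\tau)$. Hence

$$\max_{\tau>0}\big(\psi(\tau)-2h'\tau\big)=\operatorname{arsinh}\frac1{\sinh2h'}=\lambda(h').$$

The last two terms of (5) sum to $2N\psi(t/Y)\le2N\lambda(h')+h't$. It follows that

$$|g(\rho)|\rho^{-H}\le2\varepsilon^{3/4}e^{2N\lambda(h')}\rho^{-m/\Delta}.$$

By (4), $Em/(4\pi)\le\varepsilon^{3/4}e^{2N\lambda(h')}$. For $E\ge8\pi$, the left side is at least $\min\{h,1\}\ge e^{-\lambda(h')}$. Thus $(2N+1)\lambda(h')\ge3E/4$, and Lemma 8(c) gives $N\ge cn$.

*Case $H<n$.* Take $Y=E/2$. Since $t\le2/\Delta$, inequality (5) gives

$$|g(\rho)|\le2\varepsilon^{1/2}\big(9/(E\Delta)\big)^{2N}.$$

By (4), $(2N+1)\log(13/(E\Delta))\ge E/2$. Lemma 8(d) bounds this logarithm by $J+\log39\le2J\le8E/n$. Again $N\ge cn$. This completes the proof of Theorem 6. ∎

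### B.4 Proof of Corollary 7

For $h\ge1$, Lemma 8(a) gives $n\Delta<1\le h$, so $H\ge n$. It also gives $\ell\ge1$, and Lemma 8(b) gives $n\ge E/\lambda(h)\ge ce^{2h}E$. Both inequalities now follow from Theorem 6(i). Under the additional hypotheses, $\ell\ge E$, so $N_{\rm gated}\le C$. ∎

## Appendix C. Periodic Signals

Let $\varphi(z)=(\sin(\pi z)/(\pi z))^2$. For $y=\operatorname{Im}z$,

$$\sum_{j\in\mathbb Z}|\varphi(z+j)|=\frac{\sinh2\pi y}{2\pi y}.$$

Let $M_P$ be this quantity at $y=\pi/(4P)$, and define the Fejér periodization

$$\Pi_Pu(t)=M_P^{-1}\sum_{j\in\mathbb Z}u(t+jP)\,\varphi(t/P+j).$$

This linear map sends $\mathcal U$ into its $P$-periodic members and does not increase the supremum norm on $\mathbb R$. As $P\to\infty$, we have $\Pi_Pu\to u$ uniformly on bounded real intervals and uniformly over $\mathcal U$.

Fix $\delta>0$, and use $\Pi_Pu_\theta$ as the true signals in Propositions 4 and 5. Use periodized samples before step $0$, and keep the original inputs at steps $0,\dots,L-1$.

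These inputs remain admissible for large $P$. In Proposition 4, this holds because $\max_{0\le k<L}|b(k\Delta)|<\delta$ strictly. In Proposition 5, it follows from the contraction property before step $0$ and from uniform convergence afterwards. For large $P$, the targets also change by at most $\varepsilon$.

Both propositions therefore hold with $2\varepsilon$ in place of $\varepsilon$. The threshold for $P$ does not depend on the model or on $k_0$. The estimates in B.2 then give the same lower bounds, up to absolute constants. ∎
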